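# Adding Before or After Squaring: The Efficiency of Component Tests for Conditional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Li decompose the residual marked empirical process of a conditional model into component processes. These can be added and then squared, or squared and then added. Without covariates the two orders give the same test. We show that with covariates they can differ by a factorial factor. In the normal linear model, we compute the local sample size needed to detect every error distribution generated by the first $m$ components. If one adds first, the best fixed weights need $m^{2d+1/2+o(1)}$ with $d$ uniform covariates, and $m^{(1+o(1))m}$ with Gaussian covariates. If one squares first, $m^{3/2+o(1)}$ suffices for every continuous design with four moments. We find the exact exponent in both designs. In the Gaussian one it has a phase transition at $R^2=1/3$. Random weights outperform all fixed weights when one adds first.

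## 1 Introduction

Likelihood inference in regression rests on a parametric form for the distribution of a response $Y$ given covariates $X$. Integrated conditional moment (ICM) tests of this form (Andrews, 1997; Bierens and Wang, 2012) are consistent and need no bandwidth, but their power is concentrated in few directions (Janssen, 2000; Escanciano, 2009). The classical remedy is to split the statistic into principal components and reweight them (Durbin and Knott, 1972; Durbin et al., 1975; Stute, 1997).

Cui and Li (2024) bring this remedy to conditional distributions. They write the marked process as $\sum_j(\pi j)^{-1}c_{n,j}$, with asymptotically independent component processes, and leave the best choice of weights open. Their smooth test appears in two forms. Their equation (2.13) adds the processes before squaring, while their Algorithm 2, read literally, averages the component statistics. In the classical theory, Parseval's identity makes such forms equal. Here the $j$-th eigenfunction depends on the covariate, so the component processes are independent without being orthogonal. Does the order matter, and if so, can a good choice of weights compensate?

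This paper answers both questions for the normal linear model. We use the alternatives for which the components were designed: error distributions $\Phi+\sum_{j\le m}\gamma_j\sin(j\pi\Phi)$, which do not involve the covariates. The table gives the order of the sample size needed to detect all of them at a given small distance from normality. Exponents are correct up to a factor $1+o(1)$.

| Test | $d$ uniform covariates | Gaussian covariates |
|---|---|---|
| Omnibus ICM | $m^{2d+2}$ | $m^{m}$ |
| Add first, best fixed weights | $m^{2d+1/2}$ | $m^{m}$ |
| Add first, random weights | at most $m^2$ | at most $m^2$ |
| Square first, best weights | $m$ | $m^{1/2+\gamma}$ |

Here $0<\gamma<1/2$ is an explicit function of $R^2$. No test can improve on $m^{1/2}$ (Ingster, 1993; Baraud, 2002), the order attained by Neyman's (1937) test applied to the residuals. In the simulation design of Cui and Li, where $d=15$, the order of the two operations changes the exponent from $30.5$ to $1$.

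The closest earlier results compare Cramér–von Mises and smooth tests without covariates (Eubank and LaRiccia, 1992), or show that fixed kernels miss alternatives that oscillate in the kernel's argument (Fan and Li, 2000; Balasubramanian et al., 2021). Recent work on conditional moments reweights the eigenvalues of that kernel (Cui et al., 2025; Sang et al., 2026). In those settings the components are orthogonal. The loss found here comes from non-orthogonality, and it survives every fixed reweighting. The contrast between our two designs parallels that between ordinary smooth and supersmooth deconvolution (Fan, 1991; Butucea, 2007).

Section 2 defines the tests and the sample size criterion. Section 3 gives the main results, and Section 4 concludes. Proofs are in the Appendix.

## 2 Tests based on Principal Components

### 2.1 Two ways of combining components

The null hypothesis is
$$Y=\beta_0+\beta^\top X+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1)\text{ independent of }X\in\mathbb R^d .$$
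The parameter $\theta=(\beta_0,\beta,\sigma)$ is estimated by maximum likelihood from $n$ i.i.d. observations. By equivariance, we take the true values $\beta_0=0$ and $\sigma=1$. Put $Z=\beta^\top X$, and let $p$ and $p_Z$ be the densities of $Y$ and $Z$. With $\phi,\Phi$ the standard normal density and distribution function, let
$$\psi_j(t)=\sqrt2\sin(j\pi\Phi(t)),\qquad g_j(t)=\sqrt2\cos(j\pi\Phi(t)).$$
For a weighting function $h$ and standardized residuals $\hat\varepsilon_i$, the component processes are
$$\hat c_{n,j}(y,v)=n^{-1/2}\sum_{i=1}^n h(v,X_i)\,\psi_j\Big(\frac{y-\hat\beta_0-\hat\beta^\top X_i}{\hat\sigma}\Big)\,g_j(\hat\varepsilon_i).$$
Let $\Psi_n=F_{n,Y}\otimes\nu$, where $F_{n,Y}$ is the empirical distribution of $Y$. The $j$-th component statistic is $CvM_{n,j}=\int|\hat c_{n,j}|^2d\Psi_n$. We compare
$$CvM^w=\int\Big|\sum_jw_j\hat c_{n,j}\Big|^2d\Psi_n\qquad\text{and}\qquad D^\lambda=\sum_j\lambda_j\,CvM_{n,j}.$$
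The weights $w_j\in\mathbb R$ and $\lambda_j\ge0$ are nonrandom and finitely supported. We also allow $w_j=(\pi j)^{-1}$, which gives the omnibus statistic. Unit weights on the first $m$ components give $CvM^{(m)}$ and $D^{(m)}$.

The following assumptions hold throughout.

**(A1).** $X$ has a density, $\mathbb E|X|^4<\infty$, and $\beta\neq0$.

**(A2).** $|h|\le1$, $\nu$ is a fixed probability measure, and $\mathbb Eh(v,X)\ne0$ on a set of positive $\nu$-measure.

Exact orders will be obtained in two designs. Both use the weight of Bierens (1982), $h(v,x)=e^{iv^\top x}$ with $\nu=\mathcal N(0,I_d)$.

**(U).** $X$ is uniform on $[0,1]^d$, and every $\beta_l\ne0$.

**(G).** $X\sim\mathcal N(0,I_d)$.

In (G), put $\tau=|\beta|^2$, so that $R^2=\tau/(1+\tau)$. In (U), put $\tau=0$ by convention.

### 2.2 Local power and required sample size

Let $\mathcal H$ be the space of square integrable $s(X,\varepsilon)$ with $\mathbb E[s\mid X]=0$. Its elements are the series $s=\sum_js_j(X)g_j(\varepsilon)$. Let $\Pi$ project $\mathcal H$ onto the orthogonal complement of the scores $\varepsilon$, $X\varepsilon$ and $\varepsilon^2-1$. For bounded $s\in\mathcal H$, the *local alternative* $s$ gives $\varepsilon$ the conditional density $\phi\cdot(1+n^{-1/2}s)$.

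Put $\Psi=F_Y\otimes\nu$, and regard $L^2(\Psi)$ as a real Hilbert space. Define $A_j:L^2(F_X)\to L^2(\Psi)$ by
$$(A_jr)(y,v)=\mathbb E[h(v,X)\psi_j(y-Z)r(X)].$$
To $CvM^w$ attach the operator $Bs=\sum_jw_jA_js_j$. To $D^\lambda$ attach $Bs=(\lambda_j^{1/2}A_js_j)_j$. In both cases put $\Sigma=B\Pi B^*$.

**Proposition 1.** *Under the local alternative $s$, each statistic converges in distribution to $\|\mathbb G+B\Pi s\|^2$, where $\mathbb G$ is centered Gaussian with covariance $\Sigma$.*

Fix $0<\alpha<\alpha'<1$. We consider statistics $T$ with $\Sigma\neq0$, and critical values that converge in null probability to the $1-\alpha$ quantile of $\|\mathbb G\|^2$. Let $N(T,s)$ be the infimum of those $N$ for which the limiting power against $ts/\|s\|$ is at least $\alpha'$ whenever $t^2\ge N$. In Pitman's sense, $N(T,s)/\delta^2$ observations are needed to detect a departure of small size $\delta$ in direction $s$.

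**Proposition 2.** *With constants depending only on $\alpha$ and $\alpha'$,*
$$N(T,s)\asymp\frac{\|\Sigma\|_{HS}\,\|s\|^2}{\|B\Pi s\|^2}.$$

Our criterion is
$$N_m(T)=\sup_{0\neq s\in\mathcal S_m}N(T,s),\qquad \mathcal S_m=\Big\{\sum_{j\le m}s_jg_j:\ s_j\in\mathbb R,\ \mathbb E[s\varepsilon]=\mathbb E[s\varepsilon^2]=0\Big\}.$$
The two constraints keep the error mean and variance fixed, and give $\Pi s=s$.

Write $(\mathcal A\psi)(y,v)=\mathbb E[h(v,X)\psi(y-Z)]$. For $s\in\mathcal S_m$, the squared drifts $\|Bs\|^2$ of the two statistics are
$$\Big\|\mathcal A\sum_jw_js_j\psi_j\Big\|^2\qquad\text{and}\qquad\sum_j\lambda_js_j^2\,\|\mathcal A\psi_j\|^2. \tag{2.1}$$
If $\beta$ were zero, these would agree for $\lambda_j=w_j^2$. Otherwise $\mathcal A$ averages translates of $\psi$ and suppresses oscillation. A single $\psi_j$ survives because it stops oscillating near $|t|=\sqrt{2\log j}$ and leaves a last lobe there. The lobes of different components nearly coincide. They can cancel in the first expression of (2.1), but not in the second.

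## 3 Component Weighting

All asymptotic statements below are for $m\to\infty$ or $j\to\infty$. Positive constants $c,C,K$ may depend on the design, $h$, $\nu$, $\alpha$ and $\alpha'$, but never on $m$, $j$ or the weights.

### 3.1 Adding before squaring

The smoothing effect of the covariates is measured by
$$\Lambda(\xi)=\int\big|\mathbb E[h(v,X)e^{-i\xi Z}]\big|^2\nu(dv).$$

**Theorem 1.** *If $\Lambda(\xi)\le C(1+|\xi|)^{-q}$ for some $q>0$, then for large $m$,*
$$\inf_wN_m(CvM^w)\ge c\,\frac{m^{q+1/2}}{(\log m)^{(q+1)/2}}.$$

Suppose that the covariates are independent, their densities have bounded variation, and every $\beta_l\neq0$. One integration by parts in each coordinate gives $q=2d$, both for Bierens' weight and for the indicator weight $\boldsymbol 1_{\{x\le v\}}$. So these tests suffer a curse of dimensionality even against alternatives that do not involve $X$.

**Theorem 2.**

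*(a) Under (U), $\inf_wN_m(CvM^w)=m^{2d+1/2+o(1)}$, and $CvM^{(m)}$ attains this order. The omnibus test has $N_m=m^{2d+2+o(1)}$.*

*(b) Under (G), for large $m$,*
$$(cm/\log m)^m\le\inf_wN_m(CvM^w)\le(Cm)^m .$$
*The upper bound holds for both $CvM^{(m)}$ and the omnibus test.*

With Gaussian covariates, therefore, the best weights do not even change the leading term of $\log N_m$.

### 3.2 Squaring before adding

Define
$$\gamma=\frac{2}{2+3\tau}-\min\Big\{\frac12,\frac1{1+2\tau}\Big\}.$$

**Theorem 3.**

*(a) Under (A1)–(A2) alone, $N_m(D^{(m)})\le m^{3/2+o(1)}$. For large $m$ and every bounded $s\in\mathcal H$,*
$$N(D^{(m)},s)\le Cm\,N(CvM^{(m)},s).$$

*(b) Under (U) or (G), $\inf_\lambda N_m(D^\lambda)=m^{1/2+\gamma+o(1)}$, and $D^{(m)}$ attains this order.*

*(c) Under (U) or (G), $N(CvM_{n,j},g_j)=j^{\gamma+o(1)}$.*

The comparison is thus lopsided. Squaring first loses at most a factor $Cm$ in any direction, including directions that depend on $X$, and it can gain a factorial factor.

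Under (U), $\gamma=1/2$. Under (G), the formula changes at $R^2=1/3$. Below this value the variance of a high-order component statistic comes from the center of the error distribution, and above it from the tails. For $R^2\ge1/3$,
$$\gamma=(7+6\tau+2/\tau)^{-1}\le7-4\sqrt3<0.072,$$
so $D^{(m)}$ comes close to the optimal exponent $1/2$.

Part (c) qualifies the view of each component as a specialist in its own direction. The score test for $g_j$ needs a bounded $N$, so the efficiency of the $j$-th component test decays like $j^{-\gamma}$.

### 3.3 Random weights

The least favorable alternative in Theorems 1 and 2 depends on $w$. Randomization removes this weakness.

**Theorem 4.** *Let $w_1,\dots,w_m$ be independent standard normal variables, independent of the data. Use the critical value of $CvM^w$ given $w$, and define $N_m$ through the power averaged over $w$. Then $N_m\le m^{2+o(1)}$.*

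In both designs this is of smaller order than the value for every fixed $w$.

## 4 Conclusion

For conditional distributions, how the components are combined matters far more than how they are weighted. In both designs, equal weights attain the maximin exponent for either order of combination, but the two exponents are very different. Summing the component statistics is the safer choice.

The results concern the normal linear model, and they let $n\to\infty$ before $m\to\infty$. They make no finite-sample claim and do not cover weights learned from a pilot sample.

## Appendix A: Proofs

We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm and $\hat\psi(\xi)=\int\psi(t)e^{-i\xi t}dt$. Two published inequalities are used.

- **Carbery and Wright (2001).** A nonzero polynomial $P$ of degree at most two in Gaussian variables satisfies $\mathbb P\{|P|\le\epsilon(\mathbb EP^2)^{1/2}\}\le C\sqrt\epsilon$, with $C$ absolute. The bound passes to $L^2$ limits.
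- **Van der Corput** (Stein, 1993, Chapter VIII). If $f$ is real and smooth with $|f''|\ge\lambda$ on an interval $I$, then $|\int_Ie^{if}|\le C\lambda^{-1/2}$.

**Proof of Proposition 1.** Let $\rho_\theta$ be the summand of the process. It is a bounded function of $y$, with values in $L^2(\nu)$ or a finite power of that space. Its first two $\theta$-derivatives are continuous in $y$, vanish at infinity, and are locally bounded by $C(1+|X|)^2$. This includes the omnibus summand $h(v,X)\{\boldsymbol 1_{\{Y\le y\}}-F(y\mid X,\theta)\}$.

Let $\dot\ell$ be the score. Since $\mathbb E_\theta\rho_\theta=0$, we have $\mathbb E\partial_\theta\rho=-\mathbb E[\rho\dot\ell^\top]$. Taylor's formula, the Banach space law of large numbers and the linear expansion of $\hat\theta$ show that, under the null, the process is $n^{-1/2}\sum_i\tilde\rho_i+o_p(1)$ uniformly in $y$. Here $\tilde\rho=\Pi\rho$ and $\mathbb E\sup_y\|\tilde\rho(y)\|^4<\infty$.

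Replacing $F_{n,Y}$ by $F_Y$ changes the squared norm of the leading term by $n^{-2}\sum_{i,k,l}\Delta_{ikl}$, where
$$\Delta_{ikl}=\langle\tilde\rho_i(Y_l),\tilde\rho_k(Y_l)\rangle-\int\langle\tilde\rho_i,\tilde\rho_k\rangle\,dF_Y .$$
A product of two such terms has mean zero if some index occurs only once. The change therefore has second moment $O(n^{-1})$. The Hilbert space central limit theorem gives the null limit. Contiguity and Le Cam's third lemma add the drift $\mathbb E[\tilde\rho s]=B\Pi s$. ∎

**Proof of Proposition 2.** Rescale so that $\|\Sigma\|_{HS}=1$. Put $T_\mu=\|\mathbb G+\mu\|^2$, and let $q_\alpha$ be the critical value. Then $\operatorname{Var}T_0=2$ and $\mathbb E\langle\mathbb G,\mu\rangle^2\le\|\mu\|^2$.

Chebyshev's inequality gives $q_\alpha\le\mathbb ET_0+\sqrt{2/\alpha}$. Since $T_\mu=T_0+2\langle\mathbb G,\mu\rangle+\|\mu\|^2$, the power tends to one as $\|\mu\|\to\infty$, uniformly in $\Sigma$. Conversely, the Carbery–Wright and Markov inequalities give, for every $\epsilon>0$,
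$$\mathbb P(T_\mu>q_\alpha)\le\alpha+C\sqrt\epsilon+(2\|\mu\|+\|\mu\|^2)/\epsilon .$$
This is below $\alpha'$ once $\|\mu\|$ is below a constant depending only on $\alpha$ and $\alpha'$. ∎

### A.1 Drift of a single component

For $j\ge3$, define $L=L_j$ by $j\Phi(-L)=1$. Then $j\phi(L)\ge L$, $e^{-L^2/2}=j^{-1+o(1)}$ and $e^{CL}=j^{o(1)}$. Since $\Phi(-L-x)\le e^{-Lx}\Phi(-L)$,
$$|\psi_j(\pm(L+x))|\le Ce^{-Lx},\qquad x\ge0. \tag{A.1}$$
For $0\le a\le1/2$, the function $e^{-at^2/2}/\phi(t)$ increases in $|t|$, and $j\phi\psi_j$ has a bounded primitive. The second mean value theorem gives
$$\Big|\int_I\psi_j(t)e^{-at^2/2}dt\Big|\le\frac{Ce^{-aH^2/2}}{j\phi(H)}\qquad\text{for intervals }I\subset[-H,H]. \tag{A.2}$$

**Lemma 1.** *Let $0\le a\le1/2$, and let $\zeta$ be smooth with $\zeta,\zeta'\in L^1$. Then*
$$Le^{aL^2/2}\int\psi_j(t)e^{-at^2/2}\zeta(t+L)\,dt\to c_a\zeta(0),\qquad c_a=\sqrt2\int_0^\infty u^{a-1}\sin(\pi u)\,du>0 .$$

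*Proof.* Put $I_j(t)=Le^{aL^2/2}\int_{-\infty}^t\psi_j(x)e^{-ax^2/2}dx$. By (A.1) and (A.2), the $I_j$ are uniformly bounded, and $I_j(x-L)\to0$ for $x<0$.

We have $j\Phi(-L+z/L)\to e^z$ for every $z$. For fixed $M>0$, dominated convergence gives
$$I_j(-L+M/L)\to\sqrt2\int_{-\infty}^Me^{az}\sin(\pi e^z)\,dz .$$
For fixed $x>0$, (A.2) with $H=L-M/L$ gives
$$\limsup_j|I_j(x-L)-I_j(-L+M/L)|\le Ce^{-M/2}.$$
Letting $M\to\infty$ shows that $I_j(x-L)\to c_a$. The expression in the lemma equals $-\int I_j(x-L)\zeta'(x)\,dx$, so it tends to $c_a\zeta(0)$. Finally, $c_a>0$ because $u^{a-1}$ decreases. ∎

From now on, put $a=1/(2+3\tau)$ and $S_j=\|\mathcal A\psi_j\|^2$. Let $e$ be the unit vector of $L^2(\nu)$ in the direction of $\mathbb Eh(\cdot,X)$, and put $\eta(x)=\langle h(\cdot,x),e\rangle$. Then $|\eta|\le1$ and $\mathbb E\eta(X)>0$.

Under (G), rotate so that $Z=\sqrt\tau X_1$. Gaussian integration gives, for real $\psi$,
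$$\begin{aligned}\|\mathcal A\psi\|^2&=c\iint\psi(t)\psi(t')\,e^{-(t-t')^2/(2\tau)}\int p(y)p_Z(y-t)p_Z(y-t')\,dy\,dt\,dt'\\
&=c_0\iint\psi(t)\psi(t')\,e^{-a(t^2+t'^2)/2-b(t-t')^2/2}dt\,dt'\\
&=c_0\,\mathbb E\Big|\int\psi(t)e^{-at^2/2}e^{i\xi t}dt\Big|^2,\end{aligned} \tag{A.3}$$
where $b=3/(2\tau)-a/2>0$ and $\xi\sim\mathcal N(0,b)$.

**Lemma 2.** *Every $S_j$ is positive, and $S_j\ge j^{-1-o(1)}$. Under (U) or (G), $S_j=j^{-2a+o(1)}$.*

*Proof.* Positivity holds because $\hat\psi_j$ is a nonzero entire function, $\Lambda>0$ near zero, and $p>0$.

Choose $\zeta_0\in C_c^\infty$ such that $\zeta(t)=\mathbb E[\eta(X)\zeta_0(t+Z)]$ has $\zeta(0)>0$. Put $F(y,v)=e(v)\zeta_0(y+L)/p(y)$. Since $p(y)\ge c\phi(|y|+K)$, we have $\|F\|^2\le j^{1+o(1)}$. Lemma 1, without the Gaussian factor, gives
$$\langle\mathcal A\psi_j,F\rangle=\int\psi_j(t)\zeta(t+L)\,dt\sim c/L .$$
The general lower bound follows by Cauchy–Schwarz.

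Under (U), $Z$ is bounded. Integration by parts in $x_1$ and (A.2) give
$$|\mathcal A\psi_j(y,v)|\le C(1+|v_1|)\min\{1,\,1/(j\phi(|y|+K))\}.$$
Also $p(y)\le C\phi(y)e^{K|y|}$. Splitting the integral at $|y|=L$ gives $S_j\le j^{-1+o(1)}$.

Under (G), use (A.1) on $|t|>L$, and integrate by parts with (A.2) on $|t|\le L$. The inner integral in the last line of (A.3) is then at most $C(1+|\xi|)e^{-aL^2/2}$ in modulus. Hence $S_j\le Ce^{-aL^2}$. Conversely, Cauchy–Schwarz against $e^{i\xi L}$ and Lemma 1 give
$$S_j\ge c_0\Big|\int\psi_j(t)e^{-at^2/2}e^{-b(t+L)^2/2}dt\Big|^2\sim cL^{-2}e^{-aL^2}.\qquad ∎$$

### A.2 Variance

Let $Q$ project $L^2(F_X)$ onto the orthogonal complement of $1,X_1,\dots,X_d$. Put $\Sigma_j=A_jA_j^*$ and $\Sigma_j^\circ=A_jQA_j^*$. Then $\|\Sigma_j\|_{HS}\le\operatorname{tr}\Sigma_j\le2$.

Applying $Q$ to every coefficient $s_j$ is a projection of $\mathcal H$ whose range is orthogonal to the scores. Hence, for $CvM^w$ and $D^\lambda$ respectively,
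$$\sum_jw_j^2\Sigma_j^\circ\preceq\Sigma\preceq\sum_jw_j^2\Sigma_j,\qquad\bigoplus_j\lambda_j\Sigma_j^\circ\preceq\Sigma\preceq\bigoplus_j\lambda_j\Sigma_j. \tag{A.4}$$
The Hilbert–Schmidt norm is monotone in this order on positive operators.

**Lemma 3.** *There is $j_0$ such that, for all $m$ and $w$,*
$$\Big\|\sum_jw_j^2\Sigma_j^\circ\Big\|_{HS}\ge c\,m^{-1/2}\sum_{j_0\le j\le m}w_j^2 .$$

*Proof.* Let $\mathcal P_0$ project $L^2[0,1]$ onto the step functions on $Mm$ equal cells, where $M$ is a large fixed integer. Let $\mathcal P$ project $L^2(\Psi)$ onto the functions $e(v)f(y)/\sqrt{p(y)}$, with $f$ such a step function. Put $F_{j,z}(y)=\sqrt{p(y)}\psi_j(y-z)$ on $[0,1]$. This function is $Cj$-Lipschitz, so for $j\le m$,
$$\operatorname{tr}(\mathcal P\Sigma_j)=\mathbb E\big[\eta(X)^2\|\mathcal P_0F_{j,Z}\|_2^2\big]\ge\mathbb E\big[\eta(X)^2\|F_{j,Z}\|_2^2\big]-C/M^2 .$$
By the Riemann–Lebesgue lemma, the last expectation tends to $\mathbb E\eta(X)^2\int_0^1p>0$.

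Since $Z$ has a density, the same lemma and dominated convergence give $\|A_jr\|\to0$ for every fixed $r$. As $I-Q$ has finite rank, $\operatorname{tr}(\Sigma_j-\Sigma_j^\circ)\to0$. Thus $\operatorname{tr}(\mathcal P\Sigma_j^\circ)\ge c$ for $j_0\le j\le m$. It remains to use $\|\cdot\|_{HS}\ge\operatorname{tr}(\mathcal P\,\cdot)/\sqrt{Mm}$. ∎

**Lemma 4.** *Under (U) or (G), both $\|\Sigma_j\|_{HS}^2$ and $\|\Sigma_j^\circ\|_{HS}^2$ equal $j^{-\kappa+o(1)}$, where $\kappa=\min\{1,2/(1+2\tau)\}$.*

*Proof. Upper bound.* Let $\mathcal K$ be the operator on $L^2(\mathbb R)$ with kernel $\sqrt{p(y)}\,\psi_j(y-z)\sqrt{p_Z(z)}$. Write $\|\cdot\|_{(4)}$ for the Schatten 4-norm. Since $|h|\le1$, comparison of the kernels of $A_j^*A_j$ and $\mathcal K^*\mathcal K$ gives $\|\Sigma_j\|_{HS}^2\le\|\mathcal K\|_{(4)}^4$.

Partition the line into a central interval of length of order $1/j$, dyadic intervals out to $\pm1$, and unit intervals beyond. Consider one such interval $I$, at distance $\varrho$ from zero. If $I$ is not central, then $|I|\le\min(\varrho,1)$, and $|\phi'|\ge c\varrho e^{-\varrho^2/2-\varrho}$ on $I$. Van der Corput's inequality gives
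$$\|\widehat{\psi_j\boldsymbol 1_I}\|_\infty^2\,\|\psi_j\boldsymbol 1_I\|_2^2\le C\min\{1,\ j^{-1}e^{\varrho^2/2+\varrho}\}. \tag{A.5}$$
For the central interval, (A.5) is immediate.

Let $\mathcal K_I$ be $\mathcal K$ with $\psi_j$ replaced by $\psi_j\boldsymbol 1_I$. Split it further according to $z\in[k,k+1)$. Without the density factors, the fourth power of the Schatten norm of each piece is bounded by the left side of (A.5), because $\|\cdot\|_{(4)}^4\le\|\cdot\|_{op}^2\|\cdot\|_{HS}^2$. The density factors satisfy
$$\sum_k\ \sup_{[k,k+1]}\sqrt{p_Z}\ \sup_{[k,k+1]+I}\sqrt p\ \le\ C\exp\Big\{-\frac{\varrho^2}{4(1+2\tau)}+C\varrho\Big\}.$$
Under (G), this follows by completing the square. Under (U), it follows because $p_Z$ is bounded with compact support. The triangle inequality gives
$$\|\mathcal K_I\|_{(4)}^4\le Ce^{-\varrho^2/(1+2\tau)+C\varrho}\min\{1,\ j^{-1}e^{\varrho^2/2}\}.$$

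There are $O(\log j)$ intervals with $\varrho\le L$. For each, the bound is at most $j^{-\kappa+o(1)}$, as one sees by comparing $\varrho=0$ with $\varrho=L$. The norms for $\varrho>L$ sum to at most $j^{-1/(2+4\tau)+o(1)}$. A second use of the triangle inequality proves the upper bound.

*Lower bound.* Lemma 3 with a single nonzero weight gives $\|\Sigma_j^\circ\|_{HS}^2\ge c/j$. This suffices unless (G) holds with $\tau>1/2$.

In that case, choose a nonzero real $\zeta_1\in C_c^\infty$ with $\int\zeta_1=\int z\zeta_1=0$. Put $z_0=\tau L/(1+2\tau)$ and
$$r(X)=\frac{\zeta_1(Z-z_0)}{p_Z(Z)},\qquad F(y,v)=e^{iv_1z_0/\sqrt\tau}\,\frac{\zeta_1(y-z_0+L)}{p(y)} .$$
Then $Qr=r$, and
$$\|r\|^2\|F\|^2\le C\exp\Big\{\frac{z_0^2}{2\tau}+\frac{(L-z_0)^2}{2(1+\tau)}+CL\Big\}=j^{1/(1+2\tau)+o(1)}.$$
Moreover, $\langle A_jr,F\rangle=c\int\psi_j(t)\zeta(t+L)\,dt$, where
$$\zeta(t)=\int\zeta_1(t+z)\zeta_1(z)e^{-z^2/(2\tau)}dz .$$
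Since $\zeta(0)>0$, Lemma 1 shows that this inner product is of order $1/L$. Therefore $\|\Sigma_j^\circ\|_{HS}\ge\|A_jQ\|_{op}^2\ge j^{-1/(1+2\tau)-o(1)}$. ∎

### A.3 The theorems

**Proof of Theorem 1.** Put
$$J=(m/2,m]\cap\mathbb N,\quad \bar w^2=m^{-1}\sum_Jw_j^2,\quad k=\lfloor m/4\rfloor,\quad H=\sqrt{(q+3)\log m}.$$
For $s$ supported on $J$, write $\psi=\sum_Jw_js_j\psi_j$. Impose $s\in\mathcal S_m$ and $\int_{-H}^Ht^l\psi(t)\,dt=0$ for $0\le l<k$. For large $m$, these constraints leave a space of dimension at least $m/5$.

By (A.1), $\|\psi_j\|_2^2\le C\sqrt{\log m}$ for $j\in J$. So the quadratic form $s\mapsto\|\psi\|_2^2$ has trace at most $Cm\bar w^2\sqrt{\log m}$. Some unit vector $s$ satisfying the constraints therefore has $\|\psi\|_2^2\le C\bar w^2\sqrt{\log m}$.

Since $p\le1$, Plancherel's theorem gives $\|\mathcal Af\|^2\le\int|\hat f|^2\Lambda$ for every $f\in L^2$. Take $f=\psi\boldsymbol 1_{[-H,H]}$. Its vanishing moments give
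$$|\hat f(\xi)|\le\|f\|_1\frac{(H|\xi|)^k}{k!}\le e^{-k}\|f\|_1\qquad\text{for }|\xi|\le\frac{k}{e^2H}.$$
Using the decay of $\Lambda$ for larger $|\xi|$, we obtain
$$\|\mathcal Af\|^2\le C\{ke^{-2k}+(H/k)^q\}\|\psi\|_2^2 .$$
Also $|\psi_j(t)|\le Cme^{-t^2/2}$, so $\|\psi-f\|_2\le C\bar wm^{3/2}e^{-H^2/2}=C\bar wm^{-q/2}$. Altogether,
$$\|Bs\|^2\le C\bar w^2m^{-q}(\log m)^{(q+1)/2}. \tag{A.6}$$
If $\bar w=0$, then $N_m=\infty$. Otherwise (A.4) and Lemma 3 give $\|\Sigma\|_{HS}\ge c\sqrt m\,\bar w^2$, and Proposition 2 completes the proof. ∎

**Proof of Theorem 2(a).** Theorem 1 with $q=2d$ gives the first lower bound. For the omnibus test, $\Sigma$ is fixed and $\bar w\asymp1/m$, so (A.6) gives the second.

For the upper bounds, let $\psi=\sum_{j\le m}r_j\psi_j=G\circ\Phi$, where $G$ is a sine polynomial and $\sum r_j^2=1$. We claim that
$$\|\mathcal A\psi\|^2\ge m^{-2d-o(1)}. \tag{A.7}$$
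On $e^{iv^\top x}\psi(y-\beta^\top x)$, the operator $\beta_l\partial_y-iv_l$ acts as $-\partial_{x_l}$. Hence
$$\prod_{l=1}^d(\beta_l\partial_y-iv_l)\,\mathcal A\psi(y,v)=\sum_{x\in\{0,1\}^d}(-1)^{x_1+\dots+x_d}e^{iv^\top x}\psi(y-\beta^\top x).$$
The average of the right side over $v\in[0,2\pi]^d$ is $\psi(y)$. Substitute this for one factor in $1=\int\psi^2\phi$, and integrate by parts in $y$. The density of $\nu$ is bounded below on that cube, so
$$1\le C\|\mathcal A\psi\|\sum_{k\le d}\big\|(\psi\phi)^{(k)}/\sqrt p\,\big\|_2 .$$
Since $p(y)\ge c\phi(y)e^{-K|y|}$, the square of the sum is at most
$$C\sum_{k\le d}\int G^{(k)}(\Phi(y))^2\,\phi(y)e^{C|y|}dy .$$
On $|y|\le2\sqrt{\log m}$, use $\int_0^1(G^{(k)})^2\le(\pi m)^{2k}$. On the complement, use $\|G^{(k)}\|_\infty^2\le2m(\pi m)^{2k}$. The total is at most $m^{2d+o(1)}$, which proves (A.7).

For $CvM^{(m)}$, (A.4) and Lemma 4 give $\|\Sigma\|_{HS}\le\sum_{j\le m}\|\Sigma_j\|_{HS}=m^{1/2+o(1)}$. For the omnibus test, $\sum w_j^2s_j^2\ge\|s\|^2/(\pi m)^2$ on $\mathcal S_m$. Proposition 2 and (A.7) give both upper bounds. ∎

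**Proof of Theorem 2(b).** *Lower bound.* Put
$$J=\{j_0,\dots,m\},\quad \omega^2=\sum_Jw_j^2,\quad k=\lceil m/\log m\rceil,\quad \ell=m-j_0-2k-2 .$$
For $s$ supported on $J$, write $\psi=\sum_Jw_js_j\psi_j=G\circ\Phi$. Impose the following constraints:

- $s\in\mathcal S_m$;
- $G^{(2i+1)}(0)=G^{(2i+1)}(1)=0$ for $0\le i<k$;
- $\int\psi(t)t^le^{-at^2/2}dt=0$ for $0\le l<\ell$.

There are $|J|-1$ of them, so some unit vector $s$ satisfies them all.

The even derivatives of $G$ vanish at $0$ and $1$ automatically, and $\|G^{(2k+1)}\|_\infty\le\sqrt2\,\omega(\pi m)^{2k+1}$. Taylor's formula at the nearer endpoint gives
$$|\psi(t)|\le\sqrt2\,\omega\,\frac{(\pi m)^{2k+1}}{(2k+1)!}\,\Phi(-|t|)^{2k+1}\le\sqrt2\,\omega\,e^{\pi m}e^{-kt^2}.$$
By the moment constraints, the inner integral in the last line of (A.3) is at most $(|\xi|^\ell/\ell!)\int|t|^\ell|\psi(t)|\,dt$ in modulus. Now
$$\mathbb E\xi^{2\ell}\le(2b)^\ell\ell!,\qquad\Big(\int|t|^\ell e^{-kt^2}dt\Big)^2\le\pi\,\ell!\,k^{-\ell}.$$
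It follows that
$$\|Bs\|^2\le C^m\omega^2k^{-\ell}\le\omega^2(C\log m/m)^m .$$
If $\omega=0$, then $N_m=\infty$. Otherwise (A.4) and Lemma 3 give $\|\Sigma\|_{HS}\ge c\omega^2/\sqrt m$, and Proposition 2 gives the lower bound.

*Upper bound.* Let $\psi=\sum_{j\le m}r_j\psi_j$ with $\sum r_j^2=1$, and put $M_l=\int\psi(t)t^le^{-(a+b)t^2/2}dt$. Expanding $e^{btt'}$ in (A.3) gives
$$\|\mathcal A\psi\|^2=c_0\sum_{l\ge0}\frac{b^lM_l^2}{l!}\ge(Cm)^{-m}\max_{l<m}M_l^2. \tag{A.8}$$

We bound the moments below by the sign change argument for Tchebycheff systems (Karlin and Studden, 1966). Write $\psi=\sin(\pi\Phi)P(\cos\pi\Phi)$ with $\deg P<m$. Then $\psi$ changes sign at fewer than $m$ points $t_i$. Put
$$P_1(t)=\prod_i\frac{t-t_i}{1+|t_i|}.$$
The product $\psi P_1$ has constant sign, and the absolute values of the coefficients of $P_1$ sum to at most one. Thus
$$\max_{l<m}|M_l|\ge c\int_{-1}^1|\psi P_1| .$$

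Factor $P(x)=P_*\prod_i(x-z_i)/(1+|z_i|)$ over $\mathbb C$. Then $|P_*|\ge\sup|\psi|\ge1$. For $f(t)=t$ and for $f(t)=\cos\pi\Phi(t)$,
$$\inf_{z\in\mathbb C}\int_{-1}^1\log\frac{|f(t)-z|}{1+|z|}\,dt>-\infty,$$
because $|f|\le1$ and $|f'|$ is bounded below on $[-1,1]$. Jensen's inequality now gives $\int_{-1}^1|\psi P_1|\ge C^{-m}$. By (A.8), $\|\mathcal A\psi\|^2\ge(Cm)^{-m}$.

For equal and omnibus weights, $\|\Sigma\|_{HS}\le2m$ and $w_j\ge1/(\pi m)$ for $j\le m$. These polynomial factors can be absorbed in $C^m$, and Proposition 2 gives the upper bound. ∎

**Proof of Theorem 3.** (a) For $D^{(m)}$, (A.4) gives $\|\Sigma\|_{HS}\le2\sqrt m$. By (2.1) and Lemma 2, $\|Bs\|^2\ge m^{-1-o(1)}\|s\|^2$ on $\mathcal S_m$. Proposition 2 gives the first claim.

For $CvM^{(m)}$, (A.4) and Lemma 3 give $\|\Sigma\|_{HS}\ge c\sqrt m$. By Cauchy–Schwarz, its squared drift in any direction is at most $m$ times that of $D^{(m)}$. This gives the second claim.

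(b) Note that $\gamma=2a-\kappa/2$. For $D^{(m)}$, Lemmas 2 and 4 give
$$\|\Sigma\|_{HS}\le m^{(1-\kappa)/2+o(1)},\qquad\|Bs\|^2\ge m^{-2a-o(1)}\|s\|^2\quad\text{on }\mathcal S_m .$$
This proves the upper bound.

For arbitrary $\lambda$, take the three indices in $(m/2,m]$ with the smallest weights, and let $\lambda_*$ be the largest of these three weights. Some unit vector $s\in\mathcal S_m$ is supported on them, and $\|Bs\|^2\le\lambda_*m^{-2a+o(1)}$. If $\lambda_*=0$, then $N_m=\infty$. Otherwise (A.4) and Lemma 4 give $\|\Sigma\|_{HS}\ge\lambda_*m^{(1-\kappa)/2-o(1)}$, which proves the lower bound.

(c) The function $\Pi g_j$ depends only on $\varepsilon$. Its $j$-th coefficient is the constant $\|\Pi g_j\|^2$, which tends to one by Bessel's inequality. The squared drift of $CvM_{n,j}$ is therefore $(1+o(1))S_j$. Also $\Sigma_j^\circ\preceq\Sigma\preceq\Sigma_j$. Lemmas 2 and 4 and Proposition 2 give the result. ∎

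**Proof of Theorem 4.** Choose $\epsilon>0$ with $(1-2\epsilon)(1-\epsilon)>\alpha'$, and fix a unit vector $s\in\mathcal S_m$. The squared drift $\|\sum_jw_js_j\mathcal A\psi_j\|^2$ is a quadratic form in $w$. By Lemma 2, its mean is
$$\sum_js_j^2S_j\ge m^{-1-o(1)},$$
uniformly in $s$. By the Carbery–Wright inequality, it exceeds a fixed positive multiple of this mean with probability at least $1-\epsilon$. By Markov's inequality, $\|\Sigma\|_{HS}\le2\sum_jw_j^2\le2m/\epsilon$ with probability at least $1-\epsilon$.

On the intersection of these two events, apply Proposition 2 with target power $1-\epsilon$. The conditional power against $ts$ is at least $1-\epsilon$ once $t^2\ge m^{2+o(1)}$. The averaged power then exceeds $\alpha'$. ∎
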